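# A SHORT PROOF OF THE COVERAGE GUARANTEE FOR ELIGIBILITY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An eligibility set calibrates a simulation model by retaining the parameters whose simulated outputs are close to the real outputs in Kolmogorov–Smirnov distance. For real-valued i.i.d. outputs, Bai and Lam showed that the true parameter is asymptotically retained with at least the nominal probability, provided that the ratio of simulation size to data size tends to infinity. Their proof rests on the limit theorem for the Kolmogorov–Smirnov statistic. In this paper we give a short proof whose only distributional limit theorem is the finite-dimensional central limit theorem. Exchangeability and the variance of a binomial count show that evaluating the normalized statistic of a uniform sample on a grid of $r$ equal cells loses at most $2/\sqrt r$ in expectation, at every sample size. This one estimate handles both the real and the simulated data. For candidates chosen independently of the real data, we also obtain Bai and Lam's type II error bounds, improved by a factor of two, from Hoeffding's inequality at a single point.

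## 1 INTRODUCTION

When a simulation model is calibrated from its outputs alone, several parameter values may fit equally well. Bai and Lam (2020) therefore report a set of values, called the eligibility set. A value is eligible if $n$ outputs simulated under it are close to the $N$ real outputs in Kolmogorov–Smirnov (KS) distance. Their main guarantee, Theorem 2, states that the true value is eligible with asymptotic probability at least $1-\alpha$ when $n/N\to\infty$. Their Theorems 3 and 4 complement it by bounding the probability of accepting a wrong value. These results reappear in the extended framework of Bai et al. (2021).

The original coverage proof reduces the claim, by the triangle inequality, to the limit law of the one-sample KS statistic. That law already gives the claim in the ideal case $n=\infty$, and it contains the real difficulty, which is to control a supremum over infinitely many points. Similarly, the original type II proof uses the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the sharp constant of Massart (1990).

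In this paper, we prove these guarantees without either result. The idea for coverage is that a supremum always dominates the maximum over a grid. To show that the two are close, it is thus enough to compare their expectations. For one-sided maxima of the empirical process, a symmetry argument expresses these expectations as sums of decreasing terms, which can be compared directly. The simplification lies in the whole argument: a single elementary lemma, proved here in full, replaces the empirical process theory behind the original proof. As in the original, the output distribution may have atoms, and the two samples may depend on each other.

Several lines of work are related to ours. First, the KS limit law is due to Kolmogorov (1933), and Feller (1948) reproved it with generating functions. Approximation by a grid goes back to Erdős and Kac (1946) and to Donsker (1952), who justified the heuristic of Doob (1949). Pollard (1982) gives a streamlined account. Standard proofs along these lines control the fluctuations of the path between grid points through maximal inequalities or tightness criteria (Billingsley 1968). The simple proof of Marckert (2008) instead couples the empirical process with a Poisson random walk and invokes the functional central limit theorem. Our argument needs no modulus of continuity, stopping time, chaining, convergence in function space, or moment beyond the second.

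Second, the formula we use for an expected maximum is due to Kac (1954), and was extended by Spitzer (1956). Its proof by a cyclic shift is classical and is credited to Dyson. The closest precedents for our lemma are Asmussen et al. (1995) and Dia and Lamberton (2011), who use the formula to study discretization errors for Brownian motion and Lévy processes. Takács (1967) applies related combinatorial methods to empirical distributions. Our contribution is to derive from the formula a grid bound that is uniform in the sample size, and to base the coverage proof on it. We have not found this argument in the literature.

Lastly, bounding the power of the KS test by inspecting one point is an idea of Massey (1950). We combine it with Hoeffding's inequality. This avoids the sharp DKW inequality, whose short proof by Reeve (2024) still requires a reverse martingale and a minimax argument.

Section 2 fixes the setting and lists the facts that we cite. Section 3 proves the grid estimate. Section 4 derives the guarantees, with Theorems 2–4 numbered as in Bai and Lam (2020). Section 5 concludes.

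## 2 PROBLEM SETTING AND NOTATIONS

Each parameter $\theta\in\Theta$ determines an output distribution $P^\theta$ on $\mathbb R$, with distribution function $F^\theta$. The true parameter is $\theta_0$. The real outputs $X_1,\dots,X_N$ are i.i.d. from $P^{\theta_0}$, and the simulated outputs $Y_1^\theta,\dots,Y_n^\theta$ are i.i.d. from $P^\theta$. Their empirical distribution functions are $F_N^{\theta_0}$ and $F_n^\theta$, where the subscript $n$ always refers to the simulation. We write $\|f\|=\sup_x|f(x)|$, $w^+=\max(w,0)$ and $\mathbb E[W;A]=\mathbb E[W I(A)]$, with $I(\cdot)$ the indicator.

Let $BB$ be a standard Brownian bridge and $K=\sup_{t\in[0,1]}|BB(t)|$. Fix $\alpha\in(0,1)$, and let $q=q_{1-\alpha}>0$ be the $(1-\alpha)$-quantile of $K$. The distribution of $K$ is continuous (Doob 1949), so $\mathbb P(K\ge q)=\alpha$. The eligibility set is

$$\hat\Theta=\left\{\theta\in\Theta:\|F_n^\theta-F_N^{\theta_0}\|\le q/\sqrt N\right\}.$$

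We cite two textbook results. The first is used only for coverage, and the second only for the type II error.

*Central limit theorem* (see, e.g., Billingsley 1968). Let $V_1,V_2,\dots$ be i.i.d. bounded centered vectors in $\mathbb R^d$, and let $G$ be a centered Gaussian vector with the same covariance. For every closed set $C$,

$$\limsup_{N\to\infty}\mathbb P\left((V_1+\dots+V_N)/\sqrt N\in C\right)\le\mathbb P(G\in C).$$

*Hoeffding's inequality* (Hoeffding 1963). If $\hat p$ is the average of $k$ i.i.d. Bernoulli$(p)$ variables and $\varepsilon>0$, then $\mathbb P(\hat p-p>\varepsilon)$ and $\mathbb P(p-\hat p>\varepsilon)$ are each at most $e^{-2k\varepsilon^2}$.

## 3 GRID APPROXIMATION: THE BASIC ESTIMATE

Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$, and define

$$Z_N(t)=\frac1{\sqrt N}\sum_{i=1}^N\big(I(U_i\le t)-t\big),\qquad K_N=\sup_{t\in[0,1]}|Z_N(t)|,\qquad K_{N,r}=\max_{0\le j\le r}|Z_N(j/r)|.$$

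The gap $K_N-K_{N,r}$ is nonnegative. Lemma 1 bounds its mean.

**Lemma 1** For all integers $N,r\ge1$,

$$\mathbb E[K_N-K_{N,r}]\le 2/\sqrt r .$$

In particular, since $K_{N,1}=0$, we have $\mathbb E K_N\le2$.

*Proof.* We first prove Kac's formula. Let $\xi_1,\dots,\xi_L$ be integrable and exchangeable, meaning that permuting them preserves their joint law. Put $S_0=0$, $S_k=\xi_1+\dots+\xi_k$, $M_k=\max(S_0,\dots,S_k)$ and $a_k=\mathbb E[S_k^+]/k$. We claim that

$$\mathbb E M_L=a_1+\dots+a_L\qquad\text{and}\qquad a_1\ge\dots\ge a_L\ge0. \tag{1}$$

The event $A=\{S_k>0\}$ is symmetric in $\xi_1,\dots,\xi_k$, so $\mathbb E[\xi_i;A]=a_k$ for each $i\le k$. Outside $A$ we have $M_k=M_{k-1}$. On $A$ we have $M_k=\xi_1+M'$, where $M'$ is $M_{k-1}$ computed from $\xi_2,\dots,\xi_k$. A cyclic shift of $\xi_1,\dots,\xi_k$ gives $\mathbb E[M';A]=\mathbb E[M_{k-1};A]$. Hence $\mathbb E[M_k-M_{k-1}]=\mathbb E[\xi_1;A]=a_k$, and summing gives the formula. The monotonicity holds because $(k-1)a_k=\mathbb E[S_{k-1};A]\le\mathbb E[S_{k-1}^+]$ for $k\ge2$.

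Now take $L=r\ell$ and $S_k=Z_N(k/L)$. The increments are the centered and scaled counts in $L$ cells of equal length, so they are exchangeable. Since $\mathbb E S_k=0$ and $\mathbb E[S_k^2]\le k/L$,

$$a_k=\frac{\mathbb E|S_k|}{2k}\le\frac1{2\sqrt{kL}}.$$

Apply (1) to this walk and to the coarser walk $S_0,S_\ell,\dots,S_{r\ell}$, whose $j$th coefficient is $\mathbb E[S_{j\ell}^+]/j=\ell a_{j\ell}$. We get

$$\mathbb E\Big[\max_{0\le k\le L}S_k-\max_{0\le j\le r}S_{j\ell}\Big]
=\sum_{k=1}^{r\ell}a_k-\sum_{j=1}^r\ell a_{j\ell}
\le\sum_{k=1}^{\ell}a_k\le\frac1{\sqrt r}.$$

The first inequality uses $a_{j\ell+1}+\dots+a_{(j+1)\ell}\le\ell a_{j\ell}$ for $1\le j<r$. The second uses $\sum_{k\le\ell}k^{-1/2}\le2\sqrt\ell$.

The same bound holds for $-S$. The gap between the fine and coarse maxima of $|S|$ is at most the sum of the nonnegative gaps for $S$ and $-S$, so $\mathbb E[K_{N,r\ell}-K_{N,r}]\le2/\sqrt r$. As $\ell\to\infty$ through powers of two, right continuity of $Z_N$ gives $K_{N,r\ell}\uparrow K_N$. Monotone convergence finishes the proof. □

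## 4 THEORETICAL STATISTICAL GUARANTEES

We begin with the main theorem, which controls the type I error. Its proof uses Lemma 1 with large $r$ for the real data, and with $r=1$ for the simulated data.

**Theorem 2** Let the real and the simulated samples each be i.i.d. from an arbitrary distribution $P^{\theta_0}$ on $\mathbb R$. If $n/N\to\infty$ as $N\to\infty$, then

$$\liminf_{N\to\infty}\mathbb P\left(\|F_n^{\theta_0}-F_N^{\theta_0}\|\le q/\sqrt N\right)\ge1-\alpha.$$

*Proof.* Write $F=F^{\theta_0}$ and $p_N=\mathbb P(\sqrt N\|F_n^{\theta_0}-F_N^{\theta_0}\|>q)$. The quantile function satisfies $F^{-1}(U_i)\le x$ if and only if $U_i\le F(x)$. Hence $\sqrt N\|F_N^{\theta_0}-F\|$ has the law of $\sup_x|Z_N(F(x))|$, which is at most $K_N$. Likewise, $\sqrt n\|F_n^{\theta_0}-F\|$ is stochastically at most $K_n$. For any $\delta>0$ and $r\ge1$, the triangle inequality, followed by Markov's inequality and Lemma 1, gives

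$$\begin{aligned}
p_N&\le\mathbb P(K_{N,r}\ge q-2\delta)+\mathbb P(K_N-K_{N,r}>\delta)+\mathbb P\left(\sqrt{N/n}\,K_n>\delta\right)\\
&\le\mathbb P(K_{N,r}\ge q-2\delta)+\frac{2}{\delta\sqrt r}+\frac2\delta\sqrt{\frac Nn}.
\end{aligned}$$

The indicators $I(U_i\le s)$ and $I(U_i\le t)$ have covariance $\min(s,t)-st$, which is that of $BB$. Apply the central limit theorem to the vector $(Z_N(j/r))_{0\le j\le r}$. Since $\max_j|BB(j/r)|\le K$, we obtain

$$\limsup_{N\to\infty}p_N\le\mathbb P(K\ge q-2\delta)+\frac2{\delta\sqrt r}.$$

Let $r\to\infty$ and then $\delta\downarrow0$. The right side tends to $\mathbb P(K\ge q)=\alpha$. □

We turn to the type II error. No uniform estimate is needed here, because a mismatch at one point suffices to reject a parameter. Theorem 3 has the hypotheses of its counterpart in Bai and Lam (2020) and half the bound.

**Theorem 3** Fix $\theta$, and let the real and the simulated samples be i.i.d. from $P^{\theta_0}$ and $P^\theta$ respectively. Put $\Delta=\|F^\theta-F^{\theta_0}\|$. If $\varepsilon_1,\varepsilon_2>0$, $\varepsilon_1+\varepsilon_2<\Delta$ and $N>q^2/(\Delta-\varepsilon_1-\varepsilon_2)^2$, then

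$$\mathbb P\left(\|F_n^\theta-F_N^{\theta_0}\|\le q/\sqrt N\right)\le e^{-2n\varepsilon_1^2}+e^{-2N\varepsilon_2^2}.$$

*Proof.* By the condition on $N$, there are a deterministic point $x$ and a sign $s\in\{-1,1\}$ with

$$s\big(F^\theta(x)-F^{\theta_0}(x)\big)>q/\sqrt N+\varepsilon_1+\varepsilon_2.$$

If $\theta$ is eligible, then $s(F_n^\theta(x)-F_N^{\theta_0}(x))\le q/\sqrt N$. Subtracting gives

$$s\big(F^\theta(x)-F_n^\theta(x)\big)+s\big(F_N^{\theta_0}(x)-F^{\theta_0}(x)\big)>\varepsilon_1+\varepsilon_2.$$

So the first term exceeds $\varepsilon_1$ or the second exceeds $\varepsilon_2$. By Hoeffding's inequality, these events have probabilities at most $e^{-2n\varepsilon_1^2}$ and $e^{-2N\varepsilon_2^2}$. □

Algorithm 1 of Bai and Lam (2020) generates candidates $\theta_1,\dots,\theta_m$, then simulates $n$ i.i.d. outputs under each, and returns the set $\hat\Theta_m$ of eligible candidates. We take the candidates to be deterministic or drawn independently of the real data. This is implicit in the original proof of Theorem 4, which applies Theorem 3 conditionally to each candidate. We make no claim for candidates found by a search that reuses the real data.

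**Theorem 4** Let the candidates be deterministic or independent of the real data. If $\varepsilon_1,\varepsilon_2>0$, $\varepsilon_1+\varepsilon_2<\varepsilon$ and $N>q^2/(\varepsilon-\varepsilon_1-\varepsilon_2)^2$, then

$$\mathbb P\left(\exists\, i\le m:\ \|F^{\theta_i}-F^{\theta_0}\|>\varepsilon,\ \theta_i\in\hat\Theta_m\right)\le m\left(e^{-2n\varepsilon_1^2}+e^{-2N\varepsilon_2^2}\right). \tag{2}$$

*Proof.* Condition on the candidates, apply Theorem 3 to each one with $\|F^{\theta_i}-F^{\theta_0}\|>\varepsilon$, and add the bounds. □

The guidance on sample sizes follows from (2).

**Corollary 5** Let the candidates be as in Theorem 4, and let $m$, $n$ and $\varepsilon>0$ depend on $N$. If $n=\Omega(N)$ and $N\varepsilon^2/\log(2m)\to\infty$, then the probability in (2) tends to zero.

*Proof.* Take $\varepsilon_1=\varepsilon_2=\varepsilon/3$. Eventually $N\varepsilon^2>9q^2$, so Theorem 4 applies. Its bound is at most $2m\exp(-2\min(n,N)\varepsilon^2/9)$, which tends to zero. □

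Fixed $\varepsilon$ with $\log m=o(N)$ gives Corollary 5 of Bai and Lam (2020). The choice $\varepsilon=\sqrt{\log m/m}$ with $m\to\infty$ and $m=o(N)$ gives their Corollary 6.

## 5 CONCLUSION

We have proved the coverage theorem for eligibility sets, under its original hypotheses, from the finite-dimensional central limit theorem and one elementary estimate. The estimate follows from the exchangeability of cell counts and their variance. It reduces the real data to a fixed grid, and it shows that the simulation noise is negligible when $n/N\to\infty$.

For candidates chosen independently of the real data, the type II bounds need only two binomial tails at one point. This removes the DKW inequality from their proof and halves the bounds.

## REFERENCES

Asmussen, S., P. Glynn, and J. Pitman. 1995. "Discretization Error in Simulation of One-Dimensional Reflecting Brownian Motion". *Annals of Applied Probability* 5(4):875–896.

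Bai, Y., T. Balch, H. Chen, D. Dervovic, H. Lam, and S. Vyetrenko. 2021. "Calibrating Over-Parametrized Simulation Models: A Framework via Eligibility Set". *arXiv preprint arXiv:2105.12893*.

Bai, Y., and H. Lam. 2020. "Calibrating Input Parameters via Eligibility Sets". In *Proceedings of the 2020 Winter Simulation Conference*. IEEE.

Billingsley, P. 1968. *Convergence of Probability Measures*. New York: Wiley.

Dia, E. H. A., and D. Lamberton. 2011. "Connecting Discrete and Continuous Lookback or Hindsight Options in Exponential Lévy Models". *Advances in Applied Probability* 43(4):1136–1165.

Donsker, M. D. 1952. "Justification and Extension of Doob's Heuristic Approach to the Kolmogorov-Smirnov Theorems". *Annals of Mathematical Statistics* 23(2):277–281.

Doob, J. L. 1949. "Heuristic Approach to the Kolmogorov-Smirnov Theorems". *Annals of Mathematical Statistics* 20(3):393–403.

Erdős, P., and M. Kac. 1946. "On Certain Limit Theorems of the Theory of Probability". *Bulletin of the American Mathematical Society* 52(4):292–302.

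Feller, W. 1948. "On the Kolmogorov-Smirnov Limit Theorems for Empirical Distributions". *Annals of Mathematical Statistics* 19(2):177–189.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58(301):13–30.

Kac, M. 1954. "Toeplitz Matrices, Translation Kernels and a Related Problem in Probability Theory". *Duke Mathematical Journal* 21(3):501–509.

Kolmogorov, A. 1933. "Sulla Determinazione Empirica di una Legge di Distribuzione". *Giornale dell'Istituto Italiano degli Attuari* 4:83–91.

Marckert, J.-F. 2008. "One More Approach to the Convergence of the Empirical Process to the Brownian Bridge". *Electronic Journal of Statistics* 2:118–126.

Massart, P. 1990. "The Tight Constant in the Dvoretzky-Kiefer-Wolfowitz Inequality". *Annals of Probability* 18(3):1269–1283.

Massey, F. J. 1950. "A Note on the Power of a Non-Parametric Test". *Annals of Mathematical Statistics* 21(3):440–443.

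Pollard, D. 1982. "Beyond the Heuristic Approach to Kolmogorov-Smirnov Theorems". *Journal of Applied Probability* 19(A):359–365.

Reeve, H. W. J. 2024. "A Short Proof of the Dvoretzky–Kiefer–Wolfowitz–Massart Inequality". *arXiv preprint arXiv:2403.16651*.

Spitzer, F. 1956. "A Combinatorial Lemma and Its Application to Probability Theory". *Transactions of the American Mathematical Society* 82(2):323–339.

Takács, L. 1967. *Combinatorial Methods in the Theory of Stochastic Processes*. New York: Wiley.
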